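# A converse of Breiman's theorem, a characterization of convolution equivalence, and applications to risk theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a non-lattice distribution $V$ on the real line, with support unbounded above, is convolution equivalent as soon as $\overline{V*V}(x)/\overline V(x)$ has a finite limit. The exponential-tail condition in the definition of the classes $\mathscr S(\gamma)$ is therefore redundant. The result extends to random sums whose number of terms has all exponential moments. The same method gives a converse of Breiman's theorem. Let $X$ and $Y>0$ be conditionally dependent in both directions, with asymptotically proportional tails and $\log Y$ non-lattice. If $\mathrm P(XY>x)/\mathrm P(X>x)$ has a finite limit, then both tails are regularly varying. No moment of $X$ or $Y$ is assumed. An example shows that this converse fails when the tail of $Y$ is negligible. Finally, we give converses of two asymptotic formulas for the infinite-time ruin probability.

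## 1. Introduction

Breiman's theorem leads from regular variation of a random variable $X$ to proportionality of the tails of $XY$ and $X$. Many formulas for ruin probabilities with random discounting rest on it. This paper asks when the implication can be reversed.

Let $(X,Y)$ have marginal distributions $F$ on $\mathbb R$ and $G$ on $(0,\infty)$, and let $H$ be the distribution of $XY$. For a finite measure $\lambda$ on $\mathbb R$, write
$$\overline\lambda(x)=\lambda(x,\infty),\qquad \widehat\lambda(\beta)=\int e^{\beta t}\lambda(dt),\qquad \|\lambda\|=\lambda(\mathbb R).$$
Distributions named $F$, $G$ or $V$ always have support unbounded above. Unspecified limits are taken as $x\to\infty$. A distribution is *non-lattice* if it is not concentrated on any set $t_0+d\mathbb Z$.

We need the following classes, where $\alpha,\gamma\ge0$.

- $F\in\mathscr R_{-\alpha}$ if $\overline F(xy)\sim y^{-\alpha}\overline F(x)$ for every $y>0$.
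- $V\in\mathscr L(\gamma)$ if $\overline V(x+t)\sim e^{-\gamma t}\overline V(x)$ for every real $t$.
- $V\in\mathscr S(\gamma)$, or $V$ is *convolution equivalent*, if $V\in\mathscr L(\gamma)$, $\widehat V(\gamma)<\infty$ and $\overline{V*V}(x)\sim2\widehat V(\gamma)\overline V(x)$.
- $G\in\mathscr R^*_{-\alpha}$, or $G$ is *strongly regularly varying*, if the distribution of $\log Y$ is in $\mathscr S(\alpha)$. This implies $G\in\mathscr R_{-\alpha}$.

The classes $\mathscr S(\gamma)$ go back to Chistyakov [4] for $\gamma=0$ and to Chover, Ney and Wainger [5] in general.

The vector $(X,Y)$ is *conditionally dependent* (CD) if there is a positive measurable function $s$ such that
$$\mathrm P(X>x\mid Y=y)\sim s(y)\overline F(x)\quad\text{uniformly in }y.\tag{1.1}$$
We use a regular conditional distribution here, and $y$ ranges over a set of full $G$-measure. Extending Breiman [3], Denisov and Zwart [9] and Yang and Wang [24], Cui and Wang [7] obtained the next result. Further extensions are given by Gao et al. [14].

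**Theorem 1.A.** *Let $(X,Y)$ be CD, let $\overline F(x)=x^{-\alpha}L(x)$ with $L$ slowly varying, and let $\overline G=o(\overline F)$. Assume one of the following.*

*(i) $\mathrm E\,Y^{\alpha+\varepsilon}s(Y)<\infty$ for some $\varepsilon>0$.*

*(ii) $\mathrm E\,Y^{\alpha}s(Y)<\infty$, and $\sup_{1\le y\le xg(x)}L(x/y)/L(x)=O(1)$ for some $g\downarrow0$ with $xg(x)\uparrow\infty$ and $\overline G(xg(x))=o(\overline F(x))$.*

*Then, with $c=\mathrm E\,Y^\alpha s(Y)$,*
$$\overline H(x)\sim c\,\overline F(x).\tag{1.2}$$

Relation (1.2) also holds, with a different constant, for independent factors with proportional, strongly regularly varying tails; see Cline [6]. Does (1.2) by itself force regular variation?

The classical tool for such questions is the Mercerian theorem of Drasin and Shea [10]; see Chapter 5 of Bingham et al. [2]. It requires the index to lie inside the strip where the Mellin transform of $G$ converges. If $\overline G$ is asymptotically proportional to $\overline F$, then $X^+$ and $Y$ have the same finite positive moments, so the index is always on the boundary.

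For positive, independent and identically distributed factors, taking logarithms turns (1.2) into
$$\overline{V*V}(x)\big/\overline V(x)\to c<\infty.\tag{1.3}$$
The question is then whether the condition $V\in\mathscr L(\gamma)$ can be removed from the definition of convolution equivalence. The closest earlier results are due to Chistyakov [4] (part (i) below) and to Foss and Korshunov [13] (part (ii)), who built on Rudin [20].

**Theorem 1.B.** *Let $V$ be a distribution on $[0,\infty)$ satisfying (1.3).*

*(i) If $c=2$, then $V\in\mathscr L(0)$.*

*(ii) In general $c=2\widehat V(\gamma)$, where $\gamma=\sup\{\beta:\widehat V(\beta)<\infty\}$.*

Part (ii) identifies the constant, but not the shape of the tail. To our knowledge, it has not been decided whether (1.3) implies $V\in\mathscr L(\gamma)$ when $\gamma>0$. We prove that it does for every non-lattice $V$ on the whole line.

In Section 2, we prove this result and its versions for random sums, infinitely divisible laws, sequences and densities. We then settle the converse of Breiman's theorem when $\overline G/\overline F$ has a finite limit $a$, $\log Y$ is non-lattice, and the dependence is CD in both directions. The converse holds if $a>0$. It fails if $a=0$, even under independence. In Section 3, we apply the method to ruin probabilities.

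## 2. A converse of Breiman's theorem

### 2.1. Concepts and properties

**Definition 2.1.** The vector $(X,Y)$ is *mutually CD* if (1.1) holds and, for some positive measurable function $r$,
$$\mathrm P(Y>x\mid X=t)\sim r(t)\overline G(x)\quad\text{uniformly in }t.$$

Independent pairs are mutually CD. So are pairs with continuous marginals and a Frank copula, or an Ali–Mikhail–Haq copula with parameter in $(-1,1)$. Indeed, these copulas are symmetric, so the computations in [7] apply in both directions.

Integrating the defining relations gives $\mathrm E\,s(Y)=\mathrm E\,r(X)=1$. Evaluating them at one large $x$ shows that $s$ and $r$ are bounded, as noted in [7]. Hence
$$\mathrm P(X>x\mid Y)\le C\overline F(x),\qquad \mathrm P(Y>x\mid X)\le C\overline G(x)\qquad\text{for all }x.\tag{2.1}$$
Here and below, $C$ is a finite constant that may change from line to line.

We now pass to the logarithmic scale. Convolution of measures is written as a product, and $\lambda g(x)=\int g(x-t)\lambda(dt)$ for a function $g$. Thus
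$$\lambda\overline\mu=\mu\overline\lambda=\overline{\lambda\mu}.\tag{2.2}$$
In particular, $\overline\lambda\le\overline{\lambda'}$ implies $\lambda\overline\mu\le\lambda'\overline\mu$. The restrictions of $\lambda$ to $(-\infty,A]$ and $(A,\infty)$ are denoted by $\lambda_{\le A}$ and $\lambda_{>A}$. For a distribution $V$ and $A>0$, put
$$v=\overline V,\qquad v_A=\overline{V_{>A}}=\min\{v,v(A)\}.$$

For $x\ge2A$ we have $\overline{V^2}(x)=2V_{\le A}v_A(x)+V_{>A}v_A(x)$. By dominated convergence, a distribution $V\in\mathscr L(\gamma)$ with $\widehat V(\gamma)<\infty$ is therefore in $\mathscr S(\gamma)$ if and only if
$$\lim_{A\to\infty}\limsup_{x\to\infty}V_{>A}v_A(x)/v(x)=0.\tag{2.3}$$
The ratio in (2.3) is non-increasing in $A$. The criterion also shows that $\mathscr S(\gamma)$ is closed under asymptotic proportionality of tails.

The next definition describes what our converse problems have in common.

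**Definition 2.2.** A family $(T_A)_{A\ge A_0}$ of measures on $\mathbb R$ is a *reproducing family* for $V$ if the following hold.

- **(A1)** As $A\uparrow\infty$, $T_A$ increases to a finite measure $T$, and $Tv\le Cv$.
- **(A2)** $T_{A_0}\ge\theta V$ for some non-zero measure $\theta$.
- **(A3)** For every $\varepsilon>0$ there are arbitrarily large $A$ such that
$$e^{-\varepsilon}v(x+\varepsilon)\le T_Av_A(x)\le e^{\varepsilon}v(x-\varepsilon)\quad\text{for all large }x.$$

For example, (1.3) gives the reproducing family $T_A=(V+V_{\le A})/c$.

For the rest of this subsection, fix $V$ and a reproducing family. By restricting $\theta$, we may assume that it is carried by an interval $[-b,b]$. The quantity $Tv(x)$ is at least each of $v(0)\overline T(x)$, $\overline T(1)v(x-1)$ and $\|\theta\|Vv(x+b)$. Also $\overline T(1)>0$ by (A2). So (A1) gives, on all of $\mathbb R$ and with $C$ independent of $A$,
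$$\overline T\le Cv,\quad v(\cdot-1)\le Cv,\quad Vv\le Cv,\quad v_A(\cdot-1)\le Cv_A,\quad Tv_A\le Cv_A.\tag{2.4}$$

By Helly's theorem, every sequence $x_n\to\infty$ has a subsequence along which
$$h(t)=\lim_n v(x_n+t)/v(x_n)$$
exists for all $t$. We call $h$ a *limit function*. It is positive and non-increasing, with $h(0)=1$ and $h(\cdot-1)\le Ch$.

The first lemma rests on the second-moment inequality for exchangeable variables. Exchangeability is a known tool for exact convolution equations; see Rao and Shanbhag [19]. Here it is important that the measures $\lambda_n$ may escape to infinity.

**Lemma 2.1.** *Let $x_n\to\infty$, $0<\delta\le1$ and $\kappa>0$, and let $\lambda_n\le T_{A_1}$ for some fixed $A_1$. Suppose that*
$$\liminf_n\lambda_nv_A(x_n+\delta)/v(x_n)\ge\kappa\quad\text{for every }A.$$
*Then $\limsup_n\lambda_n^2v(x_n)/v(x_n)\ge\kappa^2$.*

*Proof.* Pass to a subsequence with a limit function $h$. Fatou's lemma and $Vv\le Cv$ give $\int h(-t)V(dt)<\infty$. Hence
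$$\eta(A):=\int_{(A,\infty)}h(-t)V(dt)\to0\qquad(A\to\infty).$$

Fix $m\ge2$ and $0<\varepsilon\le\delta/(2m)$. Take $A\ge A_1$ and $A'\ge A+1$ such that the inequalities in (A3) hold for $x\ge A'$. Put $g=v_A\mathbf 1_{(-\infty,A')}$. By (2.4), for every real $x$,
$$e^{-\varepsilon}v_A(x+\varepsilon)-g(x)\le T_Av_A(x)\le e^\varepsilon v_A(x-\varepsilon)+Cg(x).$$
Iteration gives, for $0\le j\le m$,
$$e^{-m\varepsilon}v_A(x+m\varepsilon)-R(x)\le T_A^jv_A(x)\le e^{m\varepsilon}v_A(x-m\varepsilon)+R(x).\tag{2.5}$$
Here $R(x)=C_m\sum_{i<m}T^ig(x-1)$ is non-increasing, and constants $C_m$ do not depend on $A$ or $\varepsilon$.

The function $g$ is the tail of the image of $V_{>A}$ under $t\mapsto t\wedge A'$. Also $\overline{T^i}\le C_mv$ for $0\le i\le m+1$. By (2.2), for these $i$,
$$T^ig(x-1)\le C_m\int_{(A,\infty)}v\big(x-(t\wedge A')\big)V(dt).$$
Dominated convergence now yields
$$\limsup_nT^iR(x_n)/v(x_n)\le C_m\eta(A),\qquad i=0,1,2.\tag{2.6}$$

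Put $z=x_n+m\varepsilon$ and $\chi=d\lambda_n/dT_A\in[0,1]$. Apply the Cauchy–Schwarz inequality to $m^{-1}\sum_{i=1}^m\chi(t_i)$ under the symmetric measure $v_A(z-t_1-\dots-t_m)\prod_iT_A(dt_i)$. This gives
$$\big(\lambda_nT_A^{m-1}v_A(z)\big)^2\le T_A^mv_A(z)\Big(\lambda_n^2T_A^{m-2}v_A(z)+m^{-1}T_A^mv_A(z)\Big).$$
By (2.5),
$$\begin{aligned}
\lambda_nT_A^{m-1}v_A(z)&\ge e^{-m\varepsilon}\lambda_nv_A(x_n+\delta)-TR(x_n),\\
T_A^mv_A(z)&\le e^{m\varepsilon}v(x_n)+R(x_n),\\
\lambda_n^2T_A^{m-2}v_A(z)&\le e^{m\varepsilon}\lambda_n^2v(x_n)+T^2R(x_n).
\end{aligned}$$
Substitute these bounds and divide by $v(x_n)^2$. Using (2.6), let $n\to\infty$, $A\to\infty$, $\varepsilon\to0$ and $m\to\infty$, in this order. $\square$

The next lemma is the main step. It excludes long stretches on which the tail decays too slowly. Given a worst such stretch, we use (A2) and Lemma 2.1 to show that a stretch of twice the length would be worse.

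**Lemma 2.2.** *If $\beta>0$ and $\widehat T(\beta)<1$, then $v(x+t)\le Ce^{-\beta t}v(x)$ for all $x,t\ge0$.*

*Proof.* By (A2), $\widehat V(\beta)<\infty$, so $v(t)\le Ce^{-\beta t}$. Therefore
$$Q_n=\sup\{e^{\beta t}v(x+t)/v(x):\ 0\le x\le n,\ t\ge0\}$$
is finite. Suppose that $Q_n\to\infty$. Choose $x=x_n\in[0,n]$ and $\ell=\ell_n\ge0$ such that
$$qe^{\beta\ell}\sim Q_n,\qquad\text{where }y=x+\ell\text{ and }q=v(y)/v(x).$$
Then $x_n\to\infty$, because each $Q_k$ is finite. By the definition of $Q_n$, uniformly for $0\le z\le x$ and $t\ge-\ell$,
$$v(z+\ell+t)\le(1+o(1))\,q\,e^{-\beta t}v(z).\tag{2.7}$$

*Step 1: jumps larger than $\ell$ contribute at level $y$.* Fix $\varepsilon\in(0,1)$ with $e^{-\varepsilon}>e^{\beta\varepsilon}\widehat T(\beta)$, and take $A$ as in (A3). Split $T_A$ at $\ell-1$ and use (2.7) with $z=x$. For large $n$,
$$e^{-\varepsilon}v(y)\le T_Av_A(y-\varepsilon)\le(1+o(1))e^{\beta\varepsilon}\widehat T(\beta)v(y)+T_{>\ell-1}v_A(y-1).$$
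By (2.2) and (2.4), the last term is at most $CV_{>\ell}v_A(y)$. So there is $\kappa>0$, independent of $A$, such that for large $n$
$$\int_{(\ell,\infty)}v_A(y-k)V(dk)\ge4\kappa v(y).\tag{2.8}$$
Since $v_A$ decreases with $A$, this holds for every fixed $A$.

*Step 2: restriction to nearly extremal jumps.* Let $M$ be a constant, to be chosen shortly, and define $L$ by $e^{\beta L}=2(M+1)$. Put
$$B=\{k\in(\ell+L,y]:\ q\,v(k-\ell)\le Mv(k)\},\qquad B'=(\ell+L,y]\setminus B.$$
For every $t$,
$$V\big(B'\cap(t,\infty)\big)\le\sup_{k\in B',\,k>t}V[k,\infty)\le C\sup_{k\in B',\,k>t}v(k)\le\frac{Cq}M\,v(t-\ell).$$
By (2.2), the set $B'$ contributes at most $CqM^{-1}Vv(x)\le CM^{-1}v(y)$ to (2.8), with $C$ independent of $M$. Fix $M$ so that this is at most $\kappa v(y)$.

The interval $(y,\infty)$ contributes at most $v(A)v(y)$, which is at most $\kappa v(y)$ for large $A$. The interval $(\ell,\ell+L]$ contributes at most
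$$v(\ell)v(x-L)\le Ce^{-\beta\ell}q^{-1}v(y)=o(v(y)).$$
Consequently, for every fixed $A$ and all large $n$,
$$\int_Bv_A(y-k)V(dk)\ge\kappa v(y).\tag{2.9}$$

*Step 3: moving these jumps to the left.* For $k\in B$, let $I_k=(k-\ell-L,\,k-\ell]$. Apply (2.7) with $z=k-\ell-L$ and $t=L$. For large $n$ it gives $v(k-\ell-L)\ge(M+1)v(k)/q$. By the definition of $B$, it follows that $V(I_k)\ge v(k)/q$. Define
$$\mu_n=q^{-1}\int_BV(\,\cdot\mid I_k)\,V(dk).$$
The density of $\mu_n$ with respect to $V$ at a point $t$ is at most
$$\int_{[t+\ell,\,t+\ell+L)}\frac{V(dk)}{v(k)}\le\frac{v(t+\ell-1)}{v(t+\ell+L)}\le C_L.$$
Thus $\lambda_n:=\theta\mu_n/C_L\le T_{A_0}$ by (A2). The position of $I_k$ and (2.9) give
$$\mu_nv_A(x-L)\ge\kappa v(x),\qquad\overline{\mu_n}(t)\le q^{-1}v(t+\ell).$$

Let $z_n=x-L-b-1$. The first of these bounds and (2.4) show that $\lambda_nv_A(z_n+1)\ge\kappa'v(z_n)$ for large $n$, with $\kappa'>0$ independent of $A$. The second, together with (2.2), (2.4) and (2.7), gives
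$$\lambda_n^2v(z_n)\le Cq^{-2}V^2v(z_n-2b+2\ell)\le Cq^{-2}v(x+2\ell)\le\frac{Cv(x)}{qe^{\beta\ell}}=o(v(z_n)).$$
This contradicts Lemma 2.1. $\square$

**Proposition 2.1.** *Suppose that $V$ has a reproducing family. Then $\gamma=\max\{\beta\ge0:\widehat T(\beta)\le1\}$ exists, and the following hold.*

*(i) For each limit function $h$ and each $\sigma\in\operatorname{supp}T$, we have $h(t+\sigma)=e^{-\gamma\sigma}h(t)$ for all but countably many $t$.*

*(ii) If $V$ is non-lattice, then $V\in\mathscr S(\gamma)$ and $\widehat T(\gamma)=1$.*

*Proof.* (i) Let $h$ be the limit function along $x_n$. By (A3), Fatou's lemma and monotone convergence, $Th\le h$ at every continuity point of $h$.

Fix $\sigma\in\operatorname{supp}T\setminus\{0\}$ and $\delta\in(0,1)$. For large $A_1$, the restriction $\lambda$ of $T_{A_1}$ to $(\sigma-\delta,\sigma+\delta)$ is non-zero. Lemma 2.1, applied to $\lambda_n=\lambda$ and the points $x_n+t$, gives
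$$h(t-\sigma+2\delta)^2\le h(t)\,h(t-2\sigma-2\delta).$$
For all but countably many $t$, the set $t+\sigma\mathbb Z$ consists of continuity points of $h$. For such $t$, letting $\delta\to0$ shows that $k\mapsto\log h(t+k|\sigma|)$ is convex on $\mathbb Z$.

The increments of this sequence are bounded and non-positive, so they have limits $-\beta_\pm|\sigma|$ as $k\to\pm\infty$. Thus $0\le\beta_+\le\beta_-$ and
$$e^{-\beta_-|\sigma|}\le h(t+|\sigma|)/h(t)\le e^{-\beta_+|\sigma|}.\tag{2.10}$$
Since $h$ is monotone, $\beta_\pm=-\lim_{u\to\pm\infty}u^{-1}\log h(u)$. So $\beta_\pm$ do not depend on $t$ or $\sigma$.

Let $\beta$ be one of $\beta_\pm$. Let $g$ be a subsequential pointwise limit of $h(\cdot+k|\sigma|)/h(k|\sigma|)$ as $k$ tends to the corresponding infinity. Then $p(t)=e^{\beta t}g(t)$ is positive, locally bounded, and almost everywhere $|\sigma|$-periodic. By Fatou's lemma,
$$\int p(t-u)e^{\beta u}T(du)\le p(t)\quad\text{for almost every }t.$$
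Integration over a period gives $\widehat T(\beta)\le1$.

The set $\{\beta\ge0:\widehat T(\beta)\le1\}$ is therefore non-empty. It is closed by Fatou's lemma and bounded because $\overline T(1)>0$. Hence $\gamma$ exists, and $\beta_+\le\beta_-\le\gamma$.

Suppose that $\beta_+<\gamma$, and take $\beta\in(\beta_+,\gamma)$. Strict convexity gives $\widehat T(\beta)<1$. By Lemma 2.2, $h(t)\le Ce^{-\beta t}$ for $t\ge0$, which forces $\beta_+\ge\beta$, a contradiction. Thus $\beta_+=\beta_-=\gamma$, and (i) follows from (2.10).

(ii) By (A2), $\operatorname{supp}T$ contains a translate of $\operatorname{supp}V$, so it generates a dense subgroup of $\mathbb R$. By (i), every element of this subgroup is a period of the right-continuous function $e^{\gamma t}h(t+)$. That function is therefore constant, and $h(t)=e^{-\gamma t}$. This holds for every limit function, so $V\in\mathscr L(\gamma)$. In particular, $\widehat V(\beta)=\infty$ for $\beta>\gamma$. Also $\widehat V(\gamma)<\infty$ by (A2).

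Now (A3) gives a sequence of values $A\to\infty$ along which $\limsup_x|T_Av_A(x)/v(x)-1|\to0$. By dominated convergence,
$$(T_A)_{\le A-b}\,v_A(x)/v(x)\to\int_{(-\infty,A-b]}e^{\gamma t}T_A(dt),$$
and the right side increases to $\widehat T(\gamma)$ with $A$. Along our sequence, the upper and lower limits of $(T_A)_{>A-b}\,v_A(x)/v(x)$ therefore both tend to $1-\widehat T(\gamma)$. Moreover, by (A2) and (2.4),
$$\|\theta\|\,V_{>A}v_A(x+b)\le(T_A)_{>A-b}\,v_A(x)\le C\,V_{>A}v_A(x).\tag{2.11}$$
If $\widehat T(\gamma)=1$, the left inequality gives (2.3), and we are done.

We exclude $\widehat T(\gamma)<1$ by a weight argument of the kind used in [13, 20]. In that case, (2.11) gives $\kappa>0$ and arbitrarily large $A$ such that $\nu=V_{>A}$ satisfies $\overline{\nu^2}\ge\kappa\overline\nu$ on some half-line $[x_0,\infty)$ with $x_0>0$. Fix such an $A$ with $\widehat\nu(\gamma)<\kappa/4$.

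For $\varepsilon,u>0$, the weight $w(t)=\exp\{\gamma t+\varepsilon(t\wedge u)\}$ is non-decreasing and submultiplicative on $[0,\infty)$. Since $\widehat\nu(\gamma+\varepsilon)=\infty$, we can choose $u$ so that $\int w\,d\nu=\kappa/2$. Then
$$\frac{\kappa^2}4\ge\int w\,d\nu^2\ge\kappa\int_{x_0}^\infty w'(t)\overline\nu(t)\,dt\ge\kappa\Big(\frac\kappa2-e^{\varepsilon x_0}\widehat\nu(\gamma)\Big).$$
Letting $\varepsilon\to0$ gives $\widehat\nu(\gamma)\ge\kappa/4$, a contradiction. $\square$

### 2.2. A characterization of convolution equivalence

For a non-negative integer-valued random variable $\tau$, write $V^\tau=\sum_n\mathrm P(\tau=n)V^n$.

**Theorem 2.1.** *Let $V$ be a non-lattice distribution on $\mathbb R$.*

*(i) The ratio $\overline{V*V}(x)/\overline V(x)$ has a finite limit if and only if $V\in\mathscr S(\gamma)$ for some $\gamma\ge0$.*

*(ii) More generally, let $U$ be a distribution with $\overline U/\overline V\to a\in[0,\infty)$, and let $\mathrm Ez^\tau<\infty$ for all $z>0$. Assume that $\mathrm P(\tau\ge2)>0$ or $a\,\mathrm P(\tau\ge1)>0$. If $\overline{UV^\tau}/\overline V\to c<\infty$, then $V\in\mathscr S(\gamma)$ for some $\gamma\ge0$, and*
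$$c=a\,\mathrm E\,\widehat V(\gamma)^\tau+\widehat U(\gamma)\,\mathrm E\big[\tau\widehat V(\gamma)^{\tau-1}\big].$$

*Proof.* Part (i) follows from the definition of $\mathscr S(\gamma)$ and from (ii) with $U=\delta_0$ and $\tau=2$.

For (ii), either assumption on $\tau$ gives a constant $b\ge0$ such that, for all $x$,
$$Vv(x+b)\le C\,\overline{UV^\tau}(x)\le Cv(x).$$
If $\mathrm P(\tau\ge2)>0$, take $b$ with $\overline U(-b)>0$. Otherwise use $v\le C\overline U$ and take $b=0$. Since $Vv(x+b)\ge v(b+1)v(x-1)$, we obtain $c>0$ and
$$v(\cdot-1)\le Cv,\qquad Vv\le Cv,\qquad v(x)\ge C^{-1}e^{-Cx}\quad(x\ge0).\tag{2.12}$$
Also $Uv=V\overline U\le Cv$. Define
$$T_A=c^{-1}\sum_{n\ge0}\mathrm P(\tau=n)\Big(aV^n+U_{\le A}\sum_{i=0}^{n-1}V_{\le A}^iV^{n-1-i}\Big).$$
These bounds and the moment condition on $\tau$ give (A1). Condition (A2) follows from a term $aV^n$ with $n\ge1$, or from a term $U_{\le A}V^{n-1}$ with $n\ge2$.

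Decomposing according to the first summand that exceeds $A$, we have
$$\overline{UV^n}=\overline{U_{\le A}V_{\le A}^n}+V^n\,\overline{U_{>A}}+U_{\le A}\sum_{i=0}^{n-1}V_{\le A}^iV^{n-1-i}v_A.$$
Here $|\overline{U_{>A}}-av_A|\le\eta_Av_A$, with $\eta_A\to0$ as $A\to\infty$. Averaging over $n$ gives
$$\big|\overline{UV^\tau}(x)-c\,T_Av_A(x)\big|\le\mathrm P\big((\tau+1)A>x\big)+\eta_A\,\mathrm E[C^\tau]\,v(x).$$
The probability on the right decays faster than every exponential, so it is $o(v(x))$ by (2.12). This proves (A3). Proposition 2.1 applies, and the equation $\widehat T(\gamma)=1$ is the stated formula for $c$. $\square$

The relation between an infinitely divisible law and its Lévy measure was studied by Embrechts, Goldie and Veraverbeke [12] for $\gamma=0$, and within the class $\mathscr L(\gamma)$ in [11, 18, 23]. Membership of $\mathscr L(\gamma)$ need not be assumed.

**Corollary 2.1.** *Let $\mu$ be infinitely divisible with Lévy measure $\nu$, where $\overline\nu(x)>0$ for all $x>0$. Suppose that $V=\nu_{>1}/\overline\nu(1)$ is non-lattice. If $\overline\mu/\overline\nu\to c<\infty$, then $V\in\mathscr S(\gamma)$ for some $\gamma\ge0$, and $c=\widehat\mu(\gamma)$.*

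*Proof.* Write $\mu=UV^\tau$, with $\tau$ Poisson of mean $\overline\nu(1)$. The Lévy measure of $U$ vanishes on $(1,\infty)$, so $\widehat U(\beta)<\infty$ for all $\beta>0$ [21, Theorem 25.17]. When $\mathrm P(\tau\ge2)>0$, the proof of (2.12) uses no assumption on $\overline U/v$. Hence $\overline U=o(v)$, and Theorem 2.1(ii) applies with $a=0$. $\square$

The ratio condition is also redundant for sequences and for locally bounded densities.

**Corollary 2.2.** *Let $p$ be a probability mass function on $\{0,1,\dots\}$ or a probability density on $[0,\infty)$. Suppose that $p$ is positive and locally bounded on some half-line, and that $p*p(x)/p(x)\to c<\infty$. Then, for some $\gamma_0\ge0$,*
$$p(x+t)/p(x)\to e^{-\gamma_0t}\quad\text{for every }t,$$
*where $x$ and $t$ are integers in the first case. If $c=2$, then $\gamma_0=0$.*

*Proof.* Let $V$ have mass function or density $f$ proportional to $e^{-x}p(x)$. Then $f*f/f$ has a finite limit, and $\overline{V^2}/v$ has the same limit. So $V$ has a reproducing family with $T$ proportional to $V$. Also $v(x)\le Ce^{-x}$.

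In the discrete case, $\operatorname{supp}T$ contains two consecutive integers. Limit functions along integer sequences are constant on each interval $[k,k+1)$. Proposition 2.1(i) therefore gives $v(n+1)/v(n)\to e^{-\gamma}$, and necessarily $\gamma\ge1$. Hence $f(n)\sim(e^\gamma-1)v(n)$, which proves the assertion with $\gamma_0=\gamma-1$.

In the density case, $V\in\mathscr S(\gamma)$ with $\gamma\ge1$. It suffices to show that $\varrho=f/v$ tends to $\gamma$. Given $\varepsilon>0$, choose a continuous, compactly supported $g$ on $[0,\infty)$ with $\int|f-g|e^{\gamma t}dt<\varepsilon$. By $V\in\mathscr L(\gamma)$ and (2.3),
$$\int g(t)\frac{f(x-t)}{v(x)}\,dt\to\gamma\int g(t)e^{\gamma t}dt,\qquad\limsup\int_0^{x/2}|f-g|(t)\frac{v(x-t)}{v(x)}\,dt\le\varepsilon.$$
Moreover, $\int_0^{x/2}f(t)f(x-t)\,dt\sim\widehat V(\gamma)f(x)$ and $\widehat V(\gamma)\ge1$. Thus, for large $x$,
$$|(1+o(1))\varrho(x)-\gamma|\le2\varepsilon\Big(\gamma+\sup_{[x/2,x]}\varrho\Big).$$
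Taking $\varepsilon$ small and using local boundedness, we see that $\varrho$ is eventually bounded. Letting $\varepsilon\to0$ then gives $\varrho\to\gamma$.

In both cases, Fatou's lemma gives $c\ge2\widehat p(\gamma_0)$. So $c=2$ forces $\gamma_0=0$. $\square$

### 2.3. The converse for conditionally dependent random vectors

**Theorem 2.2.** *Let $(X,Y)$ be mutually CD, let $\log Y$ be non-lattice, and let $\overline G\sim a\overline F$ with $0<a<\infty$. Then $\overline H/\overline F$ has a finite limit $c$ if and only if $G\in\mathscr R^*_{-\alpha}$ for some $\alpha\ge0$. In that case $F,G\in\mathscr R_{-\alpha}$, and*
$$c=\mathrm E\,Y^\alpha s(Y)+a\,\mathrm E\big[X^\alpha r(X);X>0\big].\tag{2.13}$$

*Proof.* Put
$$V(dt)=\mathrm E[s(Y);\log Y\in dt],\qquad K(dt)=\mathrm E[r(X);X>0,\ \log X\in dt].$$
Then $V$ is a non-lattice distribution. Computing $\mathrm P(X>e^x,Y>e^y)$ by conditioning in each direction gives
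$$\frac{v(y)}{\overline G(e^y)}\Big/\frac{\overline K(x)}{\overline F(e^x)}\to1\qquad\text{as }\min\{x,y\}\to\infty.$$
By the Cauchy criterion for their logarithms, both fractions converge to a common $d\in(0,\infty)$. Hence $v(x)\sim ad\,\overline F(e^x)$ and $\overline K\le Cv$.

Split the event $\{XY>e^x\}$ according to whether $X>e^A$ or $0<X\le e^A$. Condition on $Y$ in the first part and on $X$ in the second. We obtain
$$\lim_{A\to\infty}\limsup_{x\to\infty}\left|\frac{ad\,\overline H(e^x)}{(V+aK_{\le A})v_A(x)}-1\right|=0.\tag{2.14}$$

Suppose that $\overline H/\overline F\to c<\infty$. Then $c>0$, since $\overline H(x)\ge\mathrm P(X>x,Y>1)$. The measures $T_A=(V+aK_{\le A})/c$ satisfy (A2), and (2.14) gives (A3). For one fixed large $A$, we have $Vv\le Vv_A/v(A)\le Cv$. Then $Kv=V\overline K\le Cv$, so (A1) holds. Proposition 2.1 gives $V\in\mathscr S(\alpha)$ for some $\alpha\ge0$, together with (2.13). Since $v(x)\sim d\,\overline G(e^x)$, we have $G\in\mathscr R^*_{-\alpha}$, and hence $F,G\in\mathscr R_{-\alpha}$.

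Conversely, let $G\in\mathscr R^*_{-\alpha}$. Then $V\in\mathscr S(\alpha)$ and $\widehat K(\alpha)<\infty$. By (2.3), (2.14) and dominated convergence, $\overline H/\overline F\to\widehat V(\alpha)+a\widehat K(\alpha)$. $\square$

The assumption $a>0$ cannot be dropped. In particular, the conclusion of Theorem 1.A, together with $\overline G=o(\overline F)$, does not imply regular variation. In the example below, small errors on nested scales accumulate into a fixed change of slope. This mechanism was suggested by a blow-up example for Hamilton–Jacobi equations due to Khanin, Khmelev and Sobolevskii [15].

**Example 2.1.** *There are independent positive $X$ and $Y$, with $\log Y$ non-lattice, such that $\mathrm EY<\infty$, $\overline G=o(\overline F)$ and $\overline H\sim\mathrm EY\,\overline F$, but $F$ is not regularly varying.*

*Proof.* We construct measures $\mu_k=\mu_{k-1}+a_k\delta_{N_k}$ and smooth functions $\phi_k$ with disjoint compact supports. Let $\mu_0$ be Lebesgue measure on $[0,1]$, and let $N_0=1$ and $D_0=M_0=0$.

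Suppose that $\mu_{k-1}$ is carried by $[0,N_{k-1}]$. Suppose also that $\phi_1,\dots,\phi_{k-1}$ are supported in $[0,D_{k-1}]$ and bounded in modulus by $M_{k-1}$. Put
$$a_k=2^{-k}e^{-2M_{k-1}},\qquad m_k=\|\mu_{k-1}\|+a_k,\qquad\Lambda(p,q)=\int e^{-pt}\mu_{k-1}(dt)+a_ke^{-q}.$$
For $0\le p\le1/2$, the equation $\Lambda(p,q)=m_k$ defines a continuous arc starting at the origin. This arc lies in the open set $\Omega=\{p<1,\ |\Lambda-m_k|<1/k\}$.

Choose closely spaced points $0=\xi_0,\dots,\xi_l$ along the arc, ending at $p=1/2$. Fix a smooth function $\chi$ on $\mathbb R^2$ that equals $1$ for $|w|\le1$ and $0$ for $|w|\ge2$. Put
$$\Phi(w)=\sum_{i=1}^l\chi(2^iw)\langle\xi_i-\xi_{i-1},w\rangle.$$
For $2^{-i}\le|w|\le2^{1-i}$ we have $|\nabla\Phi(w)-\xi_{i-1}|\le C|\xi_i-\xi_{i-1}|$. So $\nabla\Phi\in\Omega$ everywhere if the spacing is fine enough. Also, $\Phi$ vanishes outside the unit disc, and $\partial_1\Phi=1/2$ near the origin.

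Let $\Phi_R(w)=R\Phi(w/R)$. For large $R$ we have $\Phi_R(1,0)-\Phi_R(0,0)=1/2$. By Taylor's formula, we also have, for all $(z,j)\in\mathbb R^2$,
$$\Big|\int e^{\Phi_R(z-t,j)-\Phi_R(z,j)}\mu_{k-1}(dt)+a_ke^{\Phi_R(z,j-1)-\Phi_R(z,j)}-m_k\Big|\le\frac2k.\tag{2.15}$$
Fix such an $R$. Take $N_k>2(R+N_{k-1})$ and $b_k=D_{k-1}+N_k$. Define
$$\phi_k(x)=\sum_{j\in\mathbb Z}\Phi_R(x-c_k-jN_k,\ j),$$
with $c_k$ so large that the support lies in $(b_k,\infty)$. Choose $D_k$ beyond this support and $M_k\ge\max\{M_{k-1},\sup|\phi_k|\}$. This completes the induction.

If $x=c_k+jN_k+z$ with $|z|\le N_k/2$, then $\phi_k(x-t)=\Phi_R(z-t,j)$ for $0\le t\le N_{k-1}$, and $\phi_k(x-N_k)=\Phi_R(z,j-1)$. So (2.15) says that $|e^{-\phi_k}\mu_ke^{\phi_k}-m_k|\le2/k$ on $\mathbb R$.

Let $\mu=\lim\mu_k$, $\phi=\sum\phi_k$ and $u=e^\phi$. For $b_k\le x<b_{k+1}$, we have $\phi=\phi_k$ on $[x-N_k,x]$ and $|\phi|\le M_k$ on $(-\infty,x]$. The choice of the later masses $a_j$ then gives
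$$|\mu u(x)/u(x)-m_k|\le2/k+2^{-k},\qquad\overline\mu(x)/u(x)\le2^{-k}.\tag{2.16}$$

Since $\phi'\le1$ and $\phi=0$ on each $[D_{k-1},b_k]$, the function $e^{-x}u(x)$ decreases from $1$ to $0$ on $[0,\infty)$. Let it be the tail of $\log X$. Let $\log Y$ have distribution $Z^{-1}e^{-t}\mu(dt)$, where $Z=\widehat\mu(-1)$. Then $\mathrm EY=\|\mu\|/Z$, and
$$|Ze^x\overline H(e^x)-\mu u(x)|\le\overline\mu(x),\qquad Ze^x\overline G(e^x)\le\overline\mu(x).$$
Both asymptotic relations now follow from (2.16). Finally, $u(c_k+1)/u(c_k)=e^{1/2}$, whereas $u(D_k+1)/u(D_k)=1$. Hence $F$ is not regularly varying. $\square$

## 3. Applications to risk theory

Consider the discrete-time risk model studied in [7]. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $X_i$ is the net loss and $Y_i$ is the discount factor of period $i$. For initial capital $x\ge0$, the infinite-time ruin probability is
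$$\psi(x)=\mathrm P(W>x),\qquad W=\sup_{n\ge0}\sum_{i=1}^nX_i\prod_{j=1}^iY_j.$$
With $W$ independent of $(X,Y)$, we have
$$W\stackrel{\mathrm d}=Y(X+W)^+.\tag{3.1}$$

The one-period ruin probability is $\overline H(x)$, so it is covered by Theorem 2.2. For independent risks, Li and Tang [17] obtained asymptotic formulas for $\psi$ that are linear in $\overline F$ and $\overline G$. Their assumptions include strong regular variation and $\mathrm EY^\alpha<1$. Damek and Dyszewski [8] proved results of the same kind for dependent coefficients. We show that these two assumptions are necessary in the following setting.

**Theorem 3.1.** *Let $(X,Y)$ be mutually CD, let $\log Y$ be non-lattice, and let $\overline F/\overline G\to\rho\in[0,\infty)$. If $\psi/\overline G\to c<\infty$, then $G\in\mathscr R^*_{-\alpha}$ for some $\alpha>0$, $\mathrm EY^\alpha<1$, and*
$$c=\frac{\mathrm E\big[r(X)\{(X+W)^+\}^\alpha\big]+\rho\,\mathrm E\,Y^\alpha s(Y)}{1-\mathrm EY^\alpha}.$$

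*Proof.* Since $\psi(x)\to0$, $W$ is finite. Let $V$ be the distribution of $\log Y$. From
$$\psi(x)\ge\mathrm P(X>e,\ Y>x/e)\sim\mathrm E[r(X);X>e]\,\overline G(x/e),$$
we get $c>0$ and $v(\cdot-1)\le Cv$. Put $D=X+W$, and define
$$V_s(dt)=\mathrm E[s(Y);\log Y\in dt],\qquad K(dt)=\mathrm E[r(X);D>0,\ \log D\in dt],$$
$$T_A=V+c^{-1}(\rho V_s+K_{\le A}).$$
Condition (A2) is clear. Also $V_s\le CV$ and $\overline K(x)\le C(\overline F+\psi)(e^x/2)\le Cv(x)$.

To verify (A3), fix $\varepsilon\in(0,1)$. If a unit interval is divided into $N$ equal parts, then $v$ falls by a factor of at most $C^{1/N}$ on one of them. So for some $\delta\in(0,\varepsilon/2)$ there are arbitrarily large $A$ with $v(A-\delta)\le e^{\varepsilon/2}v(A+\delta)$. For such $A$ and all $z$,
$$v\big((z\vee A)-\delta\big)\le e^{\varepsilon/2}v_A(z-\delta),\qquad v\big((z\vee A)+\delta\big)\ge e^{-\varepsilon/2}v_A(z+\delta).\tag{3.2}$$

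Let $\xi=e^A\vee(e^x/Y)$. By (3.1),
$$\psi(e^x)=\mathrm P(0<D\le e^A,\ YD>e^x)+\mathrm P(D>\xi)=:P_1(x)+P_2(x).$$
Conditioning on $(X,W)$ gives $P_1(x)\sim K_{\le A}v_A(x)$. Below, $\eta_A$ denotes quantities that do not depend on $x$ and tend to $0$ as $A\to\infty$.

If $D>\xi$, then one of $X,W$ exceeds $e^{-\delta}\xi$, or both exceed $(1-e^{-\delta})\xi$. By (2.1), the last event has conditional probability at most $\eta_A\overline G(\xi)$ given $Y$. Conditioning on $Y$ and using (3.2), we get
$$P_2(x)\le(1+\eta_A)e^{\varepsilon/2}(cV+\rho V_s)v_A(x-\delta).$$

For a lower bound, put $B=(e^\delta-1)e^A$. The events $\{X>\xi\}$ and $\{W>e^\delta\xi,\ |X|\le B\}$ are disjoint, and each implies $D>\xi$. By (2.1),
$$\mathrm P(|X|>B,\ \log Y>t)\le\eta_Av(t)\quad\text{for all }t.$$
Hence (2.2) gives $\mathrm E[v_A(x+\delta-\log Y);|X|\le B]\ge(1-\eta_A)Vv_A(x+\delta)$. Together with (3.2), this yields
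$$P_2(x)\ge(1-\eta_A)e^{-\varepsilon/2}(cV+\rho V_s)v_A(x+\delta).$$

Since $\psi(e^x)\sim cv(x)$, for arbitrarily large $A$ and all large $x$ we obtain
$$e^{-\varepsilon}T_Av_A(x+\varepsilon)\le v(x)\le e^\varepsilon T_Av_A(x-\varepsilon).$$
This is (A3). For one such $A$, it gives $Vv\le Vv_A/v(A)\le Cv$. Condition (A1) follows from $\overline T\le Cv$ and (2.2).

By Proposition 2.1, $V\in\mathscr S(\alpha)$ for some $\alpha\ge0$, and
$$\mathrm EY^\alpha+c^{-1}\big(\rho\,\mathrm E\,Y^\alpha s(Y)+\widehat K(\alpha)\big)=1.$$
Because $\widehat K(\alpha)>0$, we have $\mathrm EY^\alpha<1$, and so $\alpha>0$. Solving for $c$ completes the proof. $\square$

Finally, consider the model without discounting, where $W=\sup_{n\ge0}(X_1+\dots+X_n)$. It is classical that $\psi$ is asymptotically proportional to $\overline F$ when $F\in\mathscr S(\gamma)$ and $\widehat F(\gamma)<1$. See Veraverbeke [22] and Bertoin and Doney [1], and Korshunov [16] for earlier necessity results. The following converse assumes no exponential moment and no regularity of the tail.

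**Theorem 3.2.** *In the model without discounting, let $F$ be non-lattice. If $\psi/\overline F\to c<\infty$, then $F\in\mathscr S(\gamma)$ for some $\gamma>0$, $\widehat F(\gamma)<1$, and*
$$c=\mathrm Ee^{\gamma W}\big/\big(1-\widehat F(\gamma)\big).$$

*Proof.* Let $U$ be the distribution of $W$. We have $c\ge1$, since $\psi\ge\overline F$. Because $W\stackrel{\mathrm d}=(X+W)^+$, we also have $\overline{UF}=\overline U=\psi$ on $[0,\infty)$. Apply Theorem 2.1(ii) with $V=F$, $\tau=1$ and $a=c$. It gives $F\in\mathscr S(\gamma)$ and $c=c\widehat F(\gamma)+\widehat U(\gamma)$. Thus $\widehat F(\gamma)<1$, so $\gamma>0$, and the formula follows. $\square$
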